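# Uncoordinated Interdiction in Contested Logistics: A Sharp Exchange Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much more budget the adversary in a Contested Logistics game needs if it must interdict edges independently, with probabilities known to the logistics player. Consider games with $k$ connectors in which a coordinated attack contains at most $b\ge2$ edges, and require the independent attack to match the equilibrium value up to a fraction $\varepsilon$ of the undisrupted value. For fixed $b$ and $\varepsilon$, and $k\to\infty$, we prove that the expected budget must grow in the worst case by the factor
$$(1+o(1))\Big(1-\frac1b\Big)\frac{\pi^2}{6}\cdot\frac{k}{\varepsilon\ln k}.$$
The upper bound holds on every map and uses only the edge marginals of an equilibrium. The lower bound holds on a star with parallel edges, unit costs, and polynomially many warehouses and package types. With bounded numbers of warehouses and package types, and no limit on $b$, the worst-case factor drops to $\Theta(\log k)$.

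**Keywords:** Logistics · Network interdiction · Correlation gap.

## 1 Introduction

A standard way to test a supply network is to let its links fail independently at random. Černý et al. [5] proposed a more demanding test, the Contested Logistics (CL) game. One player, *Blue*, routes a fleet of connectors such as trucks and trains. The other, *Red*, interdicts a set of edges within a budget. A mixed strategy of Red may correlate its strikes in any way, and the equilibria reported in [5] do pair edges so as to close several alternative routes at once.

How far apart are these two tests? Suppose Blue can cope with every assignment of independent failure probabilities whose expected cost is $K$ times Red's budget. We would like to know how large $K$ must be for this to imply that Blue can cope with Red. Equivalently, we ask how many uncoordinated strikes a coordinated strike is worth.

It is not evident that the answer can be bounded without reference to the map, since Leontief demands and redundant deliveries make the damage depend on combinations of edges. We show that the size of the fleet controls it. Our contributions are the following.

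- For a fixed tolerance $\varepsilon$ and large $k$, the factor $(1+o(1))(1-1/b)\pi^2k/(6\varepsilon\ln k)$ suffices in every CL game with $k$ connectors and at most $b\ge2$ edges per interdiction plan (Proposition 1). The bound does not depend on the graph, horizon, costs, capacities or demands.
- For every fixed $b\ge 2$ this factor is necessary, including the leading constant (Proposition 2). For instance, for large $k$ there are scenarios in which two coordinated strikes reduce Blue's utility to zero with probability at least $0.99$. Against any known independent attack with $\pi^2k/(6\ln k)$ expected strikes, Blue meets all demand in the same scenarios with probability tending to one.
- With bounded numbers of warehouses and package types and fixed $\varepsilon$, a factor $O(\log k)$ suffices. This order is tight when $b$ is unrestricted (Propositions 3 and 4).

The constant $\pi^2/6$ comes from a particular rule of CL games: a connector stays useful until it meets its first interdicted edge. Red therefore has to destroy the right connectors *early enough*, and the cost of doing so by chance is an integral along each route.

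## 2 Related Work

The question lies between network interdiction and the comparison of correlated with independent randomness. We know of no earlier bound on this budget factor for CL games.

**Logistics and Interdiction Models.** Washburn and Wood [15] studied zero-sum interdiction of a single evader. Bertsimas et al. [3] bounded what a flow interdictor gains by randomizing, and Matuschke [11] strengthened the hardness results for their model. Černý et al. [5] introduced CL games, proved NP-hardness, and measured experimentally the effect of misjudging Red's budget. We keep randomization available to Red and remove only the correlation between strikes.

**Correlation and Independence.** Teams whose members randomize independently go back to von Stengel and Koller [14]. The resulting *price of uncorrelation* can be exponential in the team size [2], and has been studied in network congestion games [13]. The *correlation gap* of Agrawal et al. [1] compares distributions with equal marginals. It is at most $e/(e-1)$ for monotone submodular functions, but damage in a CL game need not be submodular. These works fix the resources and compare payoffs, while we fix the payoff and compare resources. Closer in spirit is the theorem of Frankston et al. [6] on when an independent sample contains a member of a well-spread family. Our independent attack need not contain any coordinated plan. It only has to destroy the same connectors at least as early.

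**Techniques.** The upper bound uses multi-round exposure, a standard device from random graphs. It also uses Harris's inequality [7]: under a product measure, the probability that several increasing events all occur is at least the product of their probabilities. The lower bound uses the polynomial set systems of Kautz and Singleton [9] and Nisan and Wigderson [12], and its analysis resembles that of a Bloom filter [4]. The integral that gives $\pi^2/6$ also appears in bootstrap percolation [8]. Comparison through additional resources is borrowed from online algorithms [10].

## 3 Coordinated and Independent Interdiction

We recall the game of [5] and then define the budget factor. The game takes place on a directed graph with edge set $\mathsf E$. Parallel edges are allowed.

### 3.1 Blue's Strategy Space

A set $\mathcal W$ of nodes are warehouses, with unlimited storage. Each has an initial supply of, and a demand $D(w,j)$ for, every package type $j\in\mathcal P$. Each connector has a starting warehouse, a set of usable edges with travel times, and weight and volume capacities. A *logistics plan* $\lambda$ assigns to every connector a route within the time horizon $T$. Packages are divisible, and may be stored or moved between connectors only at warehouses.

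### 3.2 Red's Strategy Space

Edges have costs $C(e)>0$, and an *interdiction plan* is a set $\iota\subseteq\mathsf E$ of cost at most $B$. For a distribution $\mu$ over interdiction plans, write
$$m(e)=\Pr_{\iota\sim\mu}[e\in\iota],\qquad m(A)=\sum_{e\in A}m(e)\quad\text{for }A\subseteq \mathsf E.$$

An *independent attack* is a vector $p\in[0,1]^{\mathsf E}$. It interdicts a random set $\Pi$ containing each edge $e$ independently with probability $p_e$, and its cost is $\sum_eC(e)p_e$. The *$K$-amplification* of $\mu$ is the independent attack $p_e=1-\exp(-Km(e))$. Its cost is at most $K\sum_eC(e)m(e)\le KB$.

### 3.3 Utilities

A connector is destroyed when it first attempts an interdicted edge, and can carry packages only before that point. Given $\lambda$ and any set $\iota\subseteq\mathsf E$, Blue chooses the loads to maximize
$$\sum_wP(w)\min\Big\{U(w),\ \min_{j:\,D(w,j)>0}\frac{s(w,j)}{D(w,j)}\Big\}.$$
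The sum runs over warehouses with demand, $s(w,j)$ is the final stock, $P(w)\ge0$ is a unit payoff, and $U(w)\ge0$ is a cap. (We treat $U(w)$ as a cap, as the best-response programs of [5] do.) The maximum is the utility $u(\lambda,\iota)$.

Fix $\lambda$. For an edge $e$ on the route of connector $c$, let $A_c(e)$ be the set of edges on that route up to and including the first crossing of $e$. Destroying connectors earlier only removes loading options, so:

> **(M)** If $\iota'$ meets $A_c(e)$ for every connector $c$ and every $e\in\iota$ on the route of $c$, then $u(\lambda,\iota')\le u(\lambda,\iota)$.

In particular $0\le u\le V_0$, where $V_0=\max_\lambda u(\lambda,\emptyset)$ is the undisrupted value. The equilibrium value and the value under independent attacks of cost at most $B'$ are
$$V=\min_\mu\max_\lambda\mathbb E_{\iota\sim\mu}\,u(\lambda,\iota),\qquad V^{\rm ind}(B')=\min_{p:\ \sum_e C(e)p_e\le B'}\ \max_\lambda\mathbb E\,u(\lambda,\Pi).$$
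Blue responds to $p$ just as it responds to $\mu$. This order of moves matters: if Red could draw $p$ in secret, it could implement every $\mu$ with $0/1$ vectors.

For $\varepsilon\in(0,1)$ and $b\in\{2,3,\dots\}\cup\{\infty\}$, let $K(k,b,\varepsilon)$ be the infimum of all $K$ such that
$$V^{\rm ind}(KB)\le V+\varepsilon V_0\tag{1}$$
in every CL game with at most $k$ connectors whose interdiction plans have at most $b$ edges.

## 4 The Value of Coordination

Throughout, $L=\ln k$ and $\beta=1-1/b$, with $\beta=1$ for $b=\infty$. Both bounds use the decreasing function
$$\varphi(x)=-\ln(1-e^{-x}),\qquad\int_0^\infty\varphi(x)\,dx=\sum_{i\ge1}\frac1{i^2}=\frac{\pi^2}6 .$$
The $K$-amplification of $\mu$ meets a set $A$ with probability $\exp(-\varphi(Km(A)))$.

### 4.1 Imitating a Coordinated Red

We show that an amplification has $k^{1-o(1)}$ chances to imitate a damaging interdiction plan. Each chance starts from one edge of such a plan, which accounts for the factor $\beta$. The effect of the other edges must be reproduced by unrelated strikes. The chances depend on one another because routes overlap. We handle this by discarding all edges examined so far, which is possible because our main estimate holds whatever has been discarded.

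**Proposition 1.** *Fix $\varepsilon\in(0,1)$, let $k$ be sufficiently large in terms of $\varepsilon$, and let $2\le b\le\infty$. Put*
$$y=L-9\ln L,\qquad K_1=\frac{\beta\pi^2k}{6(\varepsilon-3/L)\,y},\qquad M=\Big\lfloor\frac{k}{9L^6}\Big\rfloor .$$
*In a CL game with at most $k$ connectors, let $\mu$ be a distribution over interdiction plans with at most $b$ edges, and let $\Pi$ be drawn from its $(K_1+M)$-amplification. Then for every logistics plan $\lambda$ and every real $v$,*
$$\Pr_{\iota\sim\mu}[u(\lambda,\iota)\le v]\ge\varepsilon\quad\Longrightarrow\quad\Pr[u(\lambda,\Pi)\le v]\ge1-\frac2k .$$

*Proof.* Let $\mathcal F$ be the set of plans $\iota$ in the support of $\mu$ with $u(\lambda,\iota)\le v$, so that $\mu(\mathcal F)\ge\varepsilon$. If $\emptyset\in\mathcal F$, the claim follows from (M). We assume otherwise.

*Splitting the attack.* Let $\Pi_0$ be drawn from the $K_1$-amplification. In each of $M$ further rounds, mark every pair $(\iota,e)$ with $e\in\iota$ with probability $1-\exp(-\mu(\iota))$. All these choices are independent. Let $\Pi_i$ be the set of edges $e$ that occur as the second entry of a pair marked in round $i$. Each edge lies in $\Pi_i$ independently with probability $1-\exp(-m(e))$. Hence we may take $\Pi=\Pi_0\cup\Pi_1\cup\dots\cup\Pi_M$.

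*Heads of routes.* The *head* $H_c$ consists of the edges $e$ on the route of $c$ with $m(A_c(e))\le3L^2/k$. Thus $m(H_c)\le3L^2/k$, and $A_c(e)\subseteq H_c$ whenever $e\in H_c$.

Suppose the route has an edge outside $H_c$, and let $e^*$ be the first one. Since $K_1\ge\pi^2k/(12L)$, the set $\Pi_0$ misses $A_c(e^*)$ with probability at most $\exp(-3K_1L^2/k)\le k^{-2}$. So the following event has probability at least $1-1/k$:
$$\Pi_0\text{ meets }A_c(e)\text{ for every }c\text{ and every }e\notin H_c\text{ on the route of }c.\tag{2}$$

*Many plans are cheap to imitate.* Let $X\subseteq\mathsf E$ be any set with $m(X)\le1/L$. For $e\notin X$ with $m(e)>0$, define
$$Y_X(e)=\sum_{c:\,e\in H_c}\varphi\big(K_1\,m(A_c(e)\setminus X)\big).$$
For a fixed $c$, list the edges of $H_c\setminus X$ with positive marginal in order of first crossing. Let $0=s_0<s_1<\cdots$ be the partial sums of their marginals. Since $\varphi$ decreases, the contribution of $c$ to $\sum_em(e)Y_X(e)$ is
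$$\sum_i(s_i-s_{i-1})\varphi(K_1s_i)\le\int_0^\infty\varphi(K_1x)\,dx=\frac{\pi^2}{6K_1}.$$
Summing over connectors gives
$$\mathbb E_{\iota\sim\mu}\sum_{e\in\iota\setminus X}Y_X(e)\le\frac{\pi^2k}{6K_1}.\tag{3}$$

Let $J(\iota)=\{c:\iota\cap H_c\ne\emptyset\}$, and note that $\mathbb E_{\iota\sim\mu}|J(\iota)|\le3L^2$. Call $\iota\in\mathcal F$ *$X$-good* if
$$\iota\cap X=\emptyset,\qquad|J(\iota)|\le3L^3,\qquad\beta\sum_{e\in\iota\setminus X}Y_X(e)\le y .$$
By Markov's inequality and (3), these conditions fail with $\mu$-probability at most $1/L$, $1/L$ and $\varepsilon-3/L$, respectively. Therefore the $X$-good plans have total probability at least $1/L$.

The *anchor* $a_X(\iota)$ of an $X$-good plan is an edge of $\iota$ maximizing $Y_X$, with ties broken in a fixed way. As $|\iota|\le b$,
$$\sum_{e\in\iota\setminus\{a_X(\iota)\}}Y_X(e)\le y.\tag{4}$$

*The trials.* Start with $X=\emptyset$ and perform the following for $i=1,\dots,M$.

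1. Reveal the marks of round $i$. If no pair $(\iota,a_X(\iota))$ with an $X$-good $\iota$ is marked, the trial fails and ends. Otherwise select the first such $\iota$ in a fixed order.
2. Reveal $\Pi_0$ on $\bigcup_{c\in J(\iota)}H_c\setminus X$. The trial *succeeds* if $\Pi_0$ meets $A_c(e)\setminus X$ for every $e\in\iota\setminus\{a_X(\iota)\}$ and every $c$ with $e\in H_c$.
3. Add $\bigcup_{c\in J(\iota)}H_c$ to $X$.

A trial increases $m(X)$ by at most $9L^5/k$, so $m(X)\le1/L$ holds throughout.

Condition on everything revealed before trial $i$. The marks of round $i$ and the restriction of $\Pi_0$ to $\mathsf E\setminus X$ have not been examined, so they are independent and keep their original laws. Step 1 therefore selects a plan with probability at least $1-e^{-1/L}\ge1/(2L)$. The requirements of step 2 are increasing events. By Harris's inequality and (4), they all hold with probability at least $e^{-y}=L^9/k$. Consequently all trials fail with probability at most
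$$\Big(1-\frac{L^8}{2k}\Big)^M\le\exp\big(-(1/18-o(1))L^2\big)\le\frac1k .$$

*Conclusion.* With probability at least $1-2/k$, event (2) holds and some trial succeeds, say with the plan $\iota$. Consider $e\in\iota$ on the route of $c$. If $e$ is the anchor, then $e\in\Pi\cap A_c(e)$. Otherwise $\Pi_0$ meets $A_c(e)$, by step 2 when $e\in H_c$ and by (2) when $e\notin H_c$. Now (M) gives $u(\lambda,\Pi)\le u(\lambda,\iota)\le v$. ∎

### 4.2 A Matching Scenario

In the next scenario a hub needs one item from each of many depots. A train can serve only some of the depots, and trucks must serve the rest. A coordinated Red simply cuts all bridges out of one random depot. Against independent strikes, Blue sends a different team of trucks to each class of depots. It staggers the schedules so that every team contains trucks at all stages of their routes.

**Proposition 2.** *Fix an integer $b\ge2$, a rational $a\in(0,1)$, and $\gamma\in(0,1)$. Put*
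$$K=\frac{\beta\pi^2k}{6a(1+2\gamma)L}.$$
*For all sufficiently large $k$ there is a CL game of size polynomial in $k$, on a star with parallel edges, with $k$ connectors, unit costs and budget $b$, such that*
$$V_0=1,\qquad V\le1-a,\qquad V^{\rm ind}(Kb)\ge1-O(k^{-\gamma}).$$

*Proof.* *The scenario.* Let $N$ be the least integer with $N\ge k^9$ and $aN$ integral. The warehouses are a hub and $N$ leaves. Leaf $s$ stocks $k$ units of its own package type $s$. The hub demands one unit of each type and has $P=U=1$. One train and $k-1$ trucks start at the hub, each able to carry one unit. Every leaf has the following edges.

- For trucks, taking one step: $k^2$ parallel *roads* from the hub, and $b$ parallel *bridges* back.
- For the train, taking $\Delta=\lceil1/(1-a)\rceil$ steps: $k^2$ parallel *tracks* in each direction.

A loop at the hub lets trucks idle once they finish. The horizon is $T=2\Delta(1-a)N\ge2N$. One truck has time to serve all leaves, so $V_0=1$.

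*Coordinated Red.* The train's $i$-th arrival at a leaf occurs no earlier than time $(2i-1)\Delta$, so it reaches at most $(1-a)N$ leaves. Let Red cut the $b$ bridges of a uniformly random leaf. Against any logistics plan, with probability at least $a$ the train does not visit this leaf. Its package type then cannot reach the hub, and the utility is zero. Hence $V\le1-a$.

For the rest of the proof, fix an independent attack $p$ with $\sum_ep_e\le Kb$. We construct Blue's response.

*Roads, tracks and the train.* In each bundle of roads or tracks, Blue uses an edge of least probability. The chance that any of these edges is interdicted is at most $Kb/k^2=O(1/k)$.

Let $\omega_s$ be the sum of $p_e$ over the bridges of leaf $s$. The train makes round trips to the $(1-a)N$ leaves with the largest $\omega_s$. The set $S$ of remaining leaves satisfies
$$\sum_{s\in S}\omega_s\le aKb,\qquad\max_{s\in S}\omega_s\le\omega:=\frac{Kb}{(1-a)N}.\tag{5}$$

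*Teams.* Let $r=\lceil L^2\rceil$, and let $q$ be the largest prime not exceeding $(k-1)/(br)$. By the prime number theorem, $q=(1-o(1))k/(br)$, which exceeds $br$. Choose distinct *columns* $x_{g,i}\in\mathbb F_q$ for $g\in\{1,\dots,b\}$ and $i\in\mathbb Z_r$. Label $brq$ trucks by the pairs $(x_{g,i},z)$ with $z\in\mathbb F_q$, and call $g$ the *group* of the column and of its trucks. The other trucks idle.

Put $\theta=(1+\gamma)/(b-1)<2$. Let $d$ be the least multiple of $r$ with $qd\ge k^{1+\theta}$, and let $n=qd$. For large $k$ we have $n\le2k^{1+\theta}$ and $d\le q^2$.

Take the first $d$ pairs $(c_2,c_1)\in\mathbb F_q^2$ in lexicographic order, and split them into $r$ equal *phases* indexed by $\mathbb Z_r$. A *class* is a polynomial $f(x)=c_2x^2+c_1x+c_0$, where $(c_2,c_1)$ is one of these pairs and $c_0$ is arbitrary. It inherits the phase of its pair. There are $n$ classes. The *team* of $f$ consists of the trucks $(x,f(x))$, one from each column. Every labeled truck belongs to exactly $d/r$ teams in each phase.

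*Assigning the leaves.* We give each leaf of $S$ a class, and match its $b$ bridges with the $b$ groups. The *cell* $(f,g)$ is the set of bridges matched with group $g$ at leaves of class $f$. We claim that this can be done so that the sum of $p_e$ over every cell is at most
$$\rho:=\frac{aK+1}{n}\le k^{-\theta}.$$
Choose classes and matchings uniformly and independently. By (5), the sum for a given cell has mean at most $aK/n$ and variance at most $\omega aK/n$. By Chebyshev's inequality it exceeds $\rho$ with probability at most $n\omega aK$. Over all $nb$ cells these probabilities total $O(n^2K^2/N)=O(1/k)$, which proves the claim.

Fix such an assignment, and call a cell *hit* if it meets $\Pi$. Cells are disjoint, so they are hit independently, each with probability at most $\rho$.

*Routes.* A truck in column $x_{g,i}$ goes through the phases in the cyclic order $i,i+1,\dots,i-1$. During a phase, it makes a round trip to every leaf whose class lies in that phase and has the truck in its team. It always returns with one unit, over the bridge matched with $g$. This takes at most $2N$ steps.

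Fix a class $f$ and a group $g$. The team of $f$ has $r$ trucks in group $g$. Because of the staggering, we can number them $t=1,\dots,r$ so that truck $t$ serves $f$ during its $t$-th phase.

Let $F_{f,g}$ be the event that, for every $t$, truck $t$ belongs to the team of some class $f'$ in its first $t$ phases whose cell $(f',g)$ is hit. Suppose no chosen road or track is interdicted. If $F_{f,g}$ fails for some $g$, then some truck serves all leaves of class $f$. The events $F_{f,1},\dots,F_{f,b}$ concern disjoint sets of cells, so they are independent.

*Bounding $\Pr[F_{f,g}]$.* The event is increasing in the hit cells, so we may assume each cell is hit with probability exactly $\rho$. A class $f'\ne f$ agrees with $f$ in at most two columns. Call $(f',g)$ *single* or *double* if $f'$ agrees with $f$ in exactly one or exactly two columns of group $g$, respectively.

Truck $t$ encounters at most $td/r$ single cells in its first $t$ phases, and different trucks encounter different ones. One of these cells is hit with probability at most $h_t=1-e^{-t\sigma}$, where
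$$\sigma=-\frac dr\ln(1-\rho)=(1+o(1))\frac{aKb}{k}=(1+o(1))\frac{(b-1)\pi^2}{6(1+2\gamma)L}.$$
Since $\sigma\to0$ and $r\sigma\to\infty$,
$$-\ln\prod_{t=1}^rh_t=\sum_{t=1}^r\varphi(t\sigma)\ge\frac1\sigma\int_\sigma^{r\sigma}\varphi(x)\,dx=(1+o(1))\frac{(1+2\gamma)L}{b-1}.\tag{6}$$

A class that agrees with $f$ in two given columns is determined by its coefficient $c_2$, which takes $\lceil d/q\rceil$ values. One value gives $f$ itself. Hence there are at most $r^2d/q$ double cells.

Suppose $F_{f,g}$ occurs and $(f,g)$ is not hit. If $Q$ is the set of hit double cells, then $Q$ involves at most $2|Q|$ of the $r$ trucks. Each of the others encounters a hit single cell. A union bound over $Q$, together with $h_t\ge h_1$, gives
$$\Pr[F_{f,g}]\le\rho+\sum_Q\Big(\frac{\rho}{h_1^2}\Big)^{|Q|}\prod_{t=1}^rh_t\le\rho+\exp\Big(\frac{r^2d\rho}{qh_1^2}\Big)\prod_{t=1}^rh_t .$$
The exponent equals $r^2(aK+1)/(q^2h_1^2)=k^{-1+o(1)}$. By (6), $\Pr[F_{f,g}]\le2k^{-\theta}$ for large $k$.

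*Conclusion.* The probability that all $b$ events $F_{f,g}$ occur for some class $f$ is at most
$$n(2k^{-\theta})^b\le2^{b+1}k^{1-(b-1)\theta}=2^{b+1}k^{-\gamma}.$$
Thus every package type reaches the hub with probability $1-O(k^{-\gamma})$, uniformly in $p$. ∎

Blue's response fixes its loads in advance, so the lower bound does not rely on adaptive loading. The two propositions together determine the budget factor.

**Corollary 1.** *For fixed $\varepsilon\in(0,1)$ and fixed $b\in\{2,3,\dots\}\cup\{\infty\}$, as $k\to\infty$,*
$$K(k,b,\varepsilon)=(1+o(1))\Big(1-\frac1b\Big)\frac{\pi^2}{6}\cdot\frac{k}{\varepsilon\ln k}.$$

*Proof.* Apply Proposition 1 to an equilibrium strategy $\mu$, with $2/k\le\varepsilon$. For all $\lambda$ and $v$,
$$\Pr[u(\lambda,\Pi)>v]\le\Pr_{\iota\sim\mu}[u(\lambda,\iota)>v]+\varepsilon,$$
because either the right side exceeds $1$ or the left side is at most $2/k$. Integrating over $v\in[0,V_0]$ gives (1) with $K=K_1+M$. This is the upper bound.

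For finite $b$ and rational $a\in(\varepsilon,1)$, the game of Proposition 2 violates (1) for large $k$, at the stated $K$ and at every smaller one. Letting $a\downarrow\varepsilon$ and $\gamma\downarrow0$ gives the lower bound. The case $b=\infty$ follows from $K(k,\infty,\varepsilon)\ge K(k,b,\varepsilon)$ for all finite $b$. ∎

With unit costs, $b$ coordinated strikes are therefore worth $(1+o(1))(b-1)\pi^2k/(6\varepsilon\ln k)$ independent ones in the worst case. To first order, each strike after the first adds the same amount.

## 5 Scenarios with Few Warehouses and Package Types

The star has many warehouses and package types, while the scenarios evaluated in [5] have few. In that regime coordination is worth much less as the fleet grows. The next bound holds for every $k$.

**Proposition 3.** *For every $\varepsilon\in(0,1)$, every CL game with $k$ connectors satisfies (1) with*
$$K=\frac{2|\mathcal W||\mathcal P|}{\varepsilon}\ln\frac{2k}{\varepsilon}.$$

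*Proof.* Let $\mu$ be an equilibrium strategy, draw $\Pi$ from its $K$-amplification, and fix $\lambda$. Put $\delta=\varepsilon/(2|\mathcal W||\mathcal P|)$. Now let $H_c$ consist of the edges $e$ on the route of $c$ with $m(A_c(e))\le\delta$. Let $u^*\le V_0$ be Blue's utility when every connector $c$ is stopped just before its first edge outside $H_c$, if there is one.

The attack $\Pi$ lets a given connector cross that edge with probability at most $e^{-K\delta}=\varepsilon/(2k)$. Hence
$$\mathbb E\,u(\lambda,\Pi)\le u^*+\varepsilon V_0/2 .$$

Take loads attaining $u^*$, and let $g_w\le U(w)$ be the number of demand units they satisfy at $w$. By flow decomposition, an amount $g_wD(w,j)$ of type $j$ reaches $w$ along itineraries that consist of storage and of rides between warehouses. If an itinerary visits a warehouse twice, we replace the part in between by storage. This only reduces loads. Each itinerary then has fewer than $|\mathcal W|$ rides.

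Draw $\iota\sim\mu$ and cancel every itinerary that uses a connector $c$ with $\iota\cap H_c\ne\emptyset$. The remaining loads are feasible against $\iota$. Since $m(H_c)\le\delta$, the cancelled fraction $\ell_{w,j}$ of type $j$ at $w$ has expectation at most $|\mathcal W|\delta$. At least $g_w(1-\sum_j\ell_{w,j})$ units are still satisfied at $w$. Therefore
$$V\ge\mathbb E_{\iota\sim\mu}\,u(\lambda,\iota)\ge(1-\varepsilon/2)u^*\ge u^*-\varepsilon V_0/2 .$$
Combining the two displays gives (1). ∎

When interdiction plans may be large, the logarithm is needed even for a single shipment.

**Proposition 4.** *For every $k\ge2$ there is a CL game with $k$ connectors, two warehouses, one package type, unit costs and budget $k$, such that $V_0=1$ and $V\le1/k$. For every fixed $\gamma\in(0,1)$, these games satisfy $V^{\rm ind}((1-\gamma)k\ln k)\to1$ as $k\to\infty$.*

*Proof.* One unit must travel from a source to a destination with $P=U=1$. Each of $k$ trucks of unit capacity starts at the source and has a private corridor of $k^6$ consecutive segments. A segment has one bridge, taking one step, and $k^4$ parallel detours, taking two steps each. The horizon is $k^6+k^4$, so $V_0=1$, and a truck that arrives uses at most $k^4$ detours.

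If Red cuts one uniformly random bridge in each corridor, a given truck arrives with probability at most $k^{-2}$. Thus $V\le1/k$.

Against an independent attack of cost at most $Z=(1-\gamma)k\ln k$, each truck avoids its $k^4$ most threatened bridges by the least threatened detours. Every edge used then has probability at most $Z/k^4=o(1)$. If $Z_c$ is the sum of the probabilities on the route of $c$, that truck arrives with probability at least $\exp(-(1+o(1))Z_c)$.

Since $\sum_cZ_c\le Z$, convexity shows that the expected number of arrivals is at least $k^{\gamma-o(1)}$. Arrivals are independent, so some truck arrives with probability tending to one. Blue loads the package on that truck. ∎

## 6 Conclusion

We determined to first order, for fixed $b\ge 2$ and $\varepsilon$, the worst-case budget that independent edge failures need in order to replace a coordinated Red. The factor is slightly sublinear in the fleet size and does not depend on the map. It is at most logarithmic when warehouses and package types are few.

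These results are structural. The amplified attack is built from equilibrium marginals, so it does not by itself solve the game. The sharp estimate also takes effect only for very large fleets, and Proposition 3 is the applicable bound for small ones. The exact joint dependence on the numbers of connectors, warehouses and package types remains open.

## References

1. Agrawal, S., Ding, Y., Saberi, A., Ye, Y.: Price of correlations in stochastic optimization. Operations Research 60 (2012)
2. Basilico, N., Celli, A., De Nittis, G., Gatti, N.: Team-maxmin equilibrium: efficiency bounds and algorithms. AAAI (2017)
3. Bertsimas, D., Nasrabadi, E., Orlin, J.B.: On the power of randomization in network interdiction. Operations Research Letters 44 (2016)
4. Bloom, B.H.: Space/time trade-offs in hash coding with allowable errors. Communications of the ACM 13 (1970)
5. Černý, J., Ling, C.K., Chakrabarti, D., Zhang, J., Farina, G., Kroer, C., Iyengar, G.: Contested logistics: a game-theoretic approach. arXiv:2408.13057 (2024)
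6. Frankston, K., Kahn, J., Narayanan, B., Park, J.: Thresholds versus fractional expectation-thresholds. Annals of Mathematics 194 (2021)
7. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proceedings of the Cambridge Philosophical Society 56 (1960)
8. Holroyd, A.E.: Sharp metastability threshold for two-dimensional bootstrap percolation. Probability Theory and Related Fields 125 (2003)
9. Kautz, W.H., Singleton, R.C.: Nonrandom binary superimposed codes. IEEE Transactions on Information Theory 10 (1964)
10. Kalyanasundaram, B., Pruhs, K.: Speed is as powerful as clairvoyance. Journal of the ACM 47 (2000)
11. Matuschke, J.: Stronger hardness for maximum robust flow and randomized network interdiction. arXiv:2511.06505 (2025)
12. Nisan, N., Wigderson, A.: Hardness vs randomness. Journal of Computer and System Sciences 49 (1994)
13. Orzech, E., Rinard, M.: Correlated vs. uncorrelated randomness in adversarial congestion team games. arXiv:2308.08047 (2023)
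14. von Stengel, B., Koller, D.: Team-maxmin equilibria. Games and Economic Behavior 21 (1997)
15. Washburn, A., Wood, K.: Two-person zero-sum games for network interdiction. Operations Research 43 (1995)
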